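\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Mbar}{\overline{\mathcal{M}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\price}{\mathrm{Price}}
\newcommand{\Vor}{V_{\mathrm{or}}}
\newcommand{\eps}{\varepsilon}
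\renewcommand{\hat}{\widehat}

\title{When a covariate shift acts as a confounder:\\
Exact limits of fine-grained robust conformal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-grained robust conformal inference removes a covariate shift by reweighting and guards against a bounded shift in the law of the outcome given the covariates. We determine how small prediction sets can be in this framework when coverage must hold in finite samples and the covariate shift is only known to belong to a class. The class is arbitrary. We show that a procedure is valid if and only if it stays valid against every binary hidden confounder whose two propensity scores are shattered by the class. We then construct one valid procedure that attains, at every distribution, the smallest asymptotic size these confounders allow. We evaluate the resulting loss of efficiency up to constants and give a combinatorial condition that is necessary and sufficient for it to vanish. These results come from a general theorem on models that leave the covariate distribution unrestricted: the resampling argument behind known hardness results accounts for the entire large-sample cost of finite-sample validity. The same argument gives the exact limits of confidence intervals for treatment effects, and of conditional independence tests, for every class of propensity scores.
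\end{abstract}

\section{Introduction}
A prediction set is useful only if its coverage survives the move from the population on which it was calibrated to the one on which it is used. Conformal prediction \citep{vovk} guarantees coverage in finite samples when the two populations agree. Its weighted version \citep{tib} allows a known covariate shift, and its robust version \citep{cauchois} allows any joint shift of bounded $f$-divergence.

\citet{airen} combine the two ideas. They regard the shift from the source covariate law $P_X$ to the target law $Q_X$ as identifiable, remove it by reweighting, and assume only that $D_f(Q_{Y|X=x}\,\|\,P_{Y|X=x})\le\rho$. With known weights, their sets have finite-sample coverage. With estimated weights, the guarantee acquires an error term that the user cannot evaluate.

This term cannot always be removed: under a completely unknown covariate shift, finite-sample coverage forces trivial sets \citep{qiu,yang}. The models used in practice lie between a known shift and an arbitrary one, and for them the literature supplies sufficient conditions, one kind of class at a time. Which assumptions on the covariate shift allow finite-sample coverage with the efficiency of known weights? When this is impossible, how much is lost? We answer both questions for all classes at once.

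\subsection{Identifiable shifts and verifiable shifts}
Pool the two populations and let $A=1$ mark the target. The covariate shift is described by the propensity score $e(x)=\PP(A=1\mid X=x)$, which we assume to lie in a class $\cE$. Suppose there are functions $\ell\le u$ such that, on almost every finite sample of covariates, $\cE$ can reproduce every pattern of the values $\ell(X_i)$ and $u(X_i)$. The data then have two explanations:
\begin{enumerate}
\item[(1)] \emph{A covariate shift:} the propensity score is a member of $\cE$ that switches between $\ell$ and $u$ from one unit to the next.
\item[(2)] \emph{A hidden confounder:} an unobserved coin, which may also affect the outcome, decides whether the propensity is $\ell(X)$ or $u(X)$.
\end{enumerate}
No finite sample can exclude the first explanation when the second is true. A valid procedure must therefore guard against the second, although the covariate shift is identified at the population level. Our main finding is the converse: however complicated $\cE$ may be, there is nothing else to guard against.

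\subsection{Our contributions}
\begin{enumerate}
\item[(1)] For any shift model that leaves the pooled covariate law free, we define an \emph{interpolation closure}. It gives a lower bound on the size of every valid procedure at every sample size. One valid procedure attains this bound asymptotically at every distribution (Theorem~\ref{thm:main}).
\item[(2)] For the model of \citet{airen} with an arbitrary class $\cE$, the closure consists exactly of the binary confounders above (Theorem~\ref{thm:band}). In particular, an unknown pure covariate shift is equivalent to a union of marginal sensitivity models.
\item[(3)] We determine the price of not knowing the covariate shift up to constants (Theorem~\ref{thm:price}). It vanishes at all distributions if and only if $\cE$ does not fat-shatter, around one of its own members, all finite subsets of an uncountable Borel set (Corollary~\ref{cor:iff}).
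\item[(4)] For every $\cE$, we find the limit of the best confidence intervals for the average treatment effect, and the exact set of alternatives that a conditional independence test can detect (Theorem~\ref{thm:app}).
\end{enumerate}

\subsection{Related literature}
\paragraph{Prediction under an unknown covariate shift.}
\citet{leicandes} and \citet{airen} bound the coverage loss by the $L_1$ error of the weights. \citet{qiu} and \citet{yang} obtain asymptotic guarantees from doubly robust constructions. \citet{gibbs} give finite-sample coverage over finite-dimensional linear classes of shifts, while \citet{joshi} and \citet{wanggoel} give bounds governed by a hypothesis class. \citet{park} and \citet{pournaderi} handle interval-valued weights. Optimality under covariate shift is studied by \citet{li} and, for a known shift, by \citet{isaev}. We are not aware of an earlier necessary and sufficient condition on the class, or of a formula for the optimal size that holds for general classes.

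\paragraph{Hardness of distribution-free inference.}
Our lower bound uses the familiar device of drawing a large finite population and resampling from it \citep{barber,abb}. Related constructions underlie the impossibility theorems of \citet{robinsritov} and \citet{shahpeters}. What is new here is that the device is complete. Our upper bound takes a worst case over a neighborhood of the empirical law, an idea of \citet{donoho}. Testability has been characterized in topological terms by \citet{genin} and \citet{boeken}, and through closed convex hulls by \citet{larsson}. Our closure is instead described by the values that the class takes on finite sets, and it involves no topology on the covariates.

\paragraph{Learning theory.}
Shattering of almost every sample is the condition in the description of Glivenko--Cantelli classes by \citet{talagrand}; see also \citet{vanhandel}. Our interpolable laws resemble the realizable distributions of \citet{alon}, and the limits in our proofs are Young measures \citep{valadier}. The condition we obtain is strictly weaker than the Glivenko--Cantelli property.

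\paragraph{Sensitivity analysis.}
The marginal sensitivity model of \citet{tan} confines the propensity given hidden variables to a band. \citet{dornguo} derive sharp bounds under it, and \citet{jrc} construct prediction sets. \citet{jrz} introduce the $f$-sensitivity model. In those works the hidden confounder is an assumption. Here it is a consequence of asking for finite-sample validity.

\section{Problem setup}
A unit is a triple $(X,A,Y)$ with law $\Lambda$. The covariate $X$ lies in a standard Borel space $\cX$ and has law $M$. The outcome $Y$ lies in a compact metric space $\cY$, such as a bounded interval or a finite set of labels. The source and target laws $P$ and $Q$ are those of $(X,Y)$ given $A=0$ and $A=1$, so that $dQ_X/dP_X\propto e/(1-e)$.

The observation $O$ consists of $(X,A)$, together with $Y$ when $A=0$. We write $\Lambda_O$ for its law and observe i.i.d.\ copies $O_1,\dots,O_n$. ``Measurable'' means universally measurable.

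\subsection{Describing a shift model}
Let $\Sigma$ be the compact space of probability laws on $\{0,1\}\times\cY$, with the weak topology. We call its elements \emph{states}. A \emph{shift model} is a nonempty class $\cS$ of Borel maps $\sigma:\cX\to\Sigma$, the permitted conditional laws of $(A,Y)$ given $X$. The permitted joint laws are
\[
\cM=\{M\otimes\sigma:\ \sigma\in\cS,\ M\text{ any law on }\cX\}.
\]
For $x_{1:k}\in\cX^k$, let $T(x_{1:k})\subset\Sigma^k$ be the total variation closure of $\{(\sigma(x_1),\dots,\sigma(x_k)):\sigma\in\cS\}$.

\begin{assumption}\label{ass}
Each $T(x_{1:k})$ is weakly closed, and $x_{1:k}\mapsto T(x_{1:k})$ is measurable for the Hausdorff metric.
\end{assumption}

The first requirement is automatic when $\cY$ is finite.

Our main example is the \emph{fine-grained model}. Write $[t,p,q]=(1-t)\,\delta_0\otimes p+t\,\delta_1\otimes q$. Let $\cE$ be a class of Borel functions $\cX\to[0,1]$. Let $\cB$ be a convex, weakly closed set of pairs of laws on $\cY$ that contains every pair $(p,p)$. The model consists of all Borel maps
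\[
\sigma(x)=[e(x),p_x,q_x],\qquad e\in\cE,\quad (p_x,q_x)\in\cB .
\]
The setting of \citet{airen} corresponds to $\cB=\{(p,q):D_f(q\|p)\le\rho\}$. As usual, a singular part of $q$ is charged at the rate $\lim_{t\to\infty}f(t)/t$.

Let $\cE(x_{1:k})$ be the closure of $\{(e(x_1),\dots,e(x_k)):e\in\cE\}$ in $[0,1]^k$. We assume only that it depends measurably on $x_{1:k}$. This holds, for instance, for any jointly Borel family $e_\theta(x)$ with a standard Borel parameter. Assumption~\ref{ass} follows, because $T(x_{1:k})$ is the continuous image of a compact set: it consists of the vectors $([t_i,p_i,q_i])_{i\le k}$ with $t\in\cE(x_{1:k})$ and $(p_i,q_i)\in\cB$, where the pairs agree whenever the $x_i$ do.

\subsection{Validity and size}
A procedure may be randomized, and it need not be based on a score. We represent it by its inclusion probability $\hat\pi(x,y)=\PP(y\in\hat C(x)\mid O_1,\dots,O_n)$. Any measurable $[0,1]$-valued $\hat\pi$ is realized by $\hat C(x)=\{y:\hat\pi(x,y)\ge U\}$, with $U$ uniform on $[0,1]$.

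Fix $\alpha\in(0,1)$ and a probability measure $\mu$ on $\cY$, such as normalized length or cardinality. For $\pi:\cX\times\cY\to[0,1]$, put
\[
\gap(\Lambda,\pi)=\EE_\Lambda\big[A\{\pi(X,Y)-1+\alpha\}\big],
\qquad
|\pi|=\int\pi\,d(Q_X\otimes\mu).
\]
A procedure is \emph{valid on $\cM$} if $\EE\,\gap(\Lambda,\hat\pi)\ge0$ for every $\Lambda\in\cM$. This says that it covers a new target outcome with probability at least $1-\alpha$. Whenever sizes are discussed, we assume $\PP(A=1)>0$.

An oracle who knows $\Lambda_O$ can achieve the size
\[
\Vor(\Lambda)=\inf\big\{|\pi|:\ \gap(\Lambda',\pi)\ge0\text{ for all }\Lambda'\in\cM\text{ with }\Lambda'_O=\Lambda_O\big\}.
\]
In the fine-grained model, this oracle knows the covariate shift and pays only for the conditional shift.

\section{Methodology}
We first enlarge the model by the hidden variables that it can imitate.

\begin{definition}[Interpolation closure]
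A law $\nu$ on $\cX\times\Sigma$ is \emph{interpolable} if, for every $k$, an i.i.d.\ sample $(X_i,S_i)_{i\le k}$ from $\nu$ satisfies $S_{1:k}\in T(X_{1:k})$ almost surely. The \emph{closure} $\Mbar$ is the set of laws of $(X,A,Y)$ obtained by drawing $(X,S)$ from an interpolable law and then drawing $(A,Y)$ from $S$.
\end{definition}

Taking $S=\sigma(X)$ shows that $\cM\subset\Mbar$. In general $S$ need not be a function of $X$. Define
\[
\cK(\Lambda)=\{\Lambda'\in\Mbar:\Lambda'_O=\Lambda_O\},\qquad
V^*(\Lambda)=\inf\big\{|\pi|:\ \gap(\Lambda',\pi)\ge0\text{ for all }\Lambda'\in\cK(\Lambda)\big\}.
\]

Our procedure never computes $\Mbar$. It lists the ways in which the model can fit the observed units, discards those that disagree with the empirical distribution, and protects against the rest.

By the Borel isomorphism theorem, we may give $\cX$ a compact metric. The choice is immaterial, since no continuity is assumed of $\cS$. Scale the metrics of $\cX$ and $\cY$ to have diameter at most one, give $\cX\times\{0,1\}\times\cY$ the maximum metric, and let $W$ be the $1$-Wasserstein distance. We record a hidden outcome as a fixed point of $\cY$, which makes $O$ a $1$-Lipschitz function of $(X,A,Y)$.

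Let $\hat\Lambda$ be the empirical law of the $n$ triples, so that $\hat\Lambda_O$ is observed. A partition into $K$ cells of diameter at most $\eps$ gives $\EE\, W(\hat\Lambda,\Lambda)\le\eps+\sqrt{K/n}$. Hence there is a known sequence $r_n\downarrow0$ such that
\begin{equation}\label{eq:rn}
\EE\, W(\hat\Lambda,\Lambda)\le r_n^2/2\qquad\text{for every }\Lambda.
\end{equation}
Finally, fix Lipschitz functions $\pi_1,\pi_2,\dots$, with Lipschitz bounds $L_j\ge1$, that form a uniformly dense subset of the continuous functions $\cX\times\cY\to[0,1]$.

\begin{algorithm}[ht]
\caption{Interpolation-robust prediction}\label{alg}
\KwIn{Observations $O_1,\dots,O_n$; shift model $\cS$; level $\alpha$.}
Let $\cN_n$ be the set of laws $\Lambda'=\frac1n\sum_{i}\delta_{X_i}\otimes s_i$ with $s\in T(X_{1:n})$ and $W(\Lambda'_O,\hat\Lambda_O)\le2r_n$\;
Call $j\le n$ \emph{certified} if $\gap(\Lambda',\pi_j)\ge(L_j+1)r_n$ for all $\Lambda'\in\cN_n$\;
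Let $J$ be the first minimizer, among certified $j$, of $\frac1n\sum_iA_i\int\pi_j(X_i,y)\,\mu(dy)+L_jr_n$\;
\KwOut{$\hat\pi_n=\pi_J$, or $\hat\pi_n\equiv1$ if $r_n>\alpha$ or no index is certified.}
\end{algorithm}

\begin{theorem}[Exact limit for every shift model]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] For every $n$, a procedure is valid on $\cM$ if and only if it is valid on $\Mbar$. Every such procedure satisfies $\EE|\hat\pi|\ge V^*(\Lambda)$ for all $\Lambda\in\cM$.
\item[(b)] Algorithm~\ref{alg} is valid on $\cM$ for every $n$, and $\EE|\hat\pi_n|\to V^*(\Lambda)$ for all $\Lambda\in\cM$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The optimality holds at each distribution separately: no valid procedure does better in the limit at any $\Lambda$, even one designed for that $\Lambda$.

\begin{remark}[Fixed sample sizes]
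Suppose that source and target samples have fixed sizes, and that $dQ_X/dP_X$ is proportional to a member of a class $\mathcal W$. Take $\cE=\{cw/(1+cw):w\in\mathcal W,\ c>0\}$. Tossing fair coins produces a pooled sample as large as the smaller of the two, so (b) applies. Part (a) applies as well: extend a two-sample procedure by $\hat\pi\equiv1-\alpha$ whenever the labels $A_i$ are not in the prescribed order.
\end{remark}

\subsection{The closure of the fine-grained model}
\begin{definition}[Shattered band]
A pair of Borel functions $\ell\le u$ is a \emph{band shattered by $\cE$ under $M$} if, for every $k$ and $M^k$-almost every $x_{1:k}$,
\[
\{\ell(x_1),u(x_1)\}\times\dots\times\{\ell(x_k),u(x_k)\}\subset\cE(x_{1:k}).
\]
\end{definition}

\begin{theorem}[An unknown covariate shift is a binary confounder]\label{thm:band}
In the fine-grained model, a law with covariate marginal $M$ belongs to $\Mbar$ if and only if there are a band $(\ell,u)$ shattered under $M$ and a hidden variable $H\in\{\ell(X),u(X)\}$ such that
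\[
(A,Y)\mid X,H\ \sim\ [H,\,p_{X,H},\,q_{X,H}]\qquad\text{with }(p_{X,H},q_{X,H})\in\cB .
\]
Under a pure covariate shift, where $\cB$ contains only the pairs $(p,p)$, this is equivalent to
\begin{equation}\label{eq:msm}
\ell(X)\le\PP(A=1\mid X,Y)\le u(X)\quad\text{almost surely, for some shattered band }(\ell,u).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:band}. Condition~\eqref{eq:msm} is the model of \citet{tan}, with bounds that may depend on $x$. The limiting size thus depends on $\cE$ only through its shattered bands. Dimension, smoothness and entropy play no further role. When $\cE=\{e\}$ we get $\Mbar=\cM$, so $\Vor$ is also the optimal limiting size with known weights.

\subsection{The price of an unknown covariate shift}
In this subsection $\cY=[0,1]$, $\mu$ is length, $\alpha<1/2$, and $\cB$ is the $f$-divergence ball of radius $\rho\ge0$. We take $f$ to be \emph{regular}: it is smooth on $(0,\infty)$, with $f(1)=0$, $f''>0$ and $f(t)/t\to\infty$. It is of \emph{Cressie--Read type} if $f''(t)\propto t^{\kappa-2}$ for some $\kappa\ge1$. The KL and $\chi^2$ divergences are the cases $\kappa=1$ and $\kappa=2$.

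Fix $M$ and $e\in\cE$ with $e<1$ almost surely, so that $Q_X\ll P_X$. The price is the largest loss over source outcome laws:
\[
\price=\sup_{P_{Y|X}}\big\{V^*(\Lambda)-\Vor(\Lambda)\big\}.
\]
For a band with $\ell\le e\le u$, let $a$ and $b$ be the relative changes of the weight at its two edges:
\[
1-a=\frac{\ell/(1-\ell)}{e/(1-e)},\qquad 1+b=\frac{u/(1-u)}{e/(1-e)}.
\]
Taking the supremum over all such bands shattered under $M$, set
\[
\Omega_\rho=\sup_{(\ell,u)}\ \EE_{Q_X}\bigg[\frac{a(X)\,b(X)}{\sqrt\rho+a(X)+b(X)}\bigg].
\]
The fraction is read as $a$ when $b=\infty$, and as $0$ when $a=b=0$.

\begin{theorem}[The price, for every class]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] If $f$ is of Cressie--Read type and $\rho\le\rho_0$, then $c\,\Omega_\rho\le\price\le C\,\Omega_\rho$, where $c,C>0$ depend only on $(f,\alpha,\rho_0)$.
\item[(b)] For every other regular $f$, $c\,\Omega_0\le\price\le\Omega_0/\alpha$, where $c>0$ depends only on $(f,\alpha,\rho)$.
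\end{enumerate}
\end{theorem}

Under the KL or $\chi^2$ divergence, the protection already bought against the conditional shift absorbs most of a narrow band. Under the other regular divergences it does not. In both cases the price vanishes under the same condition, which has a combinatorial form.

Say that $\cE$ \emph{$\gamma$-shatters a finite set $F$ around $e$} if, for every $F'\subset F$, some $e'\in\cE$ satisfies $e'\ge e+\gamma$ on $F'$ and $e'\le e-\gamma$ on $F\setminus F'$.

\begin{corollary}[When the covariate shift is free]\label{cor:iff}
The following are equivalent.
\begin{enumerate}
\item[(i)] Some sequence of procedures, each valid on $\cM$, has expected size tending to $\Vor(\Lambda)$ at every $\Lambda\in\cM$ with $e<1$ almost surely.
\item[(ii)] There are no $e\in\cE$, $\gamma>0$ and uncountable Borel set $B\subset\cX$ such that $\cE$ $\gamma$-shatters every finite subset of $B$ around $e$.
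\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{app:price} and~\ref{app:iff}. Four examples show the range of possibilities. In the last three, $M$ is a nonatomic law on the real line.
\begin{enumerate}
\item[(1)] \emph{Learnable classes.} A shattered band forces the Rademacher complexity of $\cE$ to be at least $\EE[u(X)-\ell(X)]/2$ at every sample size. The price is therefore zero whenever this complexity tends to zero.
\item[(2)] \emph{A very large class that is free.} Let $\cE$ contain all Borel functions with values in $\{1/3,2/3\}$. It is not Glivenko--Cantelli. Yet no member lies strictly inside a shattered band, so the price is zero.
\item[(3)] \emph{A one-parameter class that is not.} Let $e_\theta(x)=\frac12+\eps\sin(\theta x)$, with $\theta\in\mathbb R$ and $0<\eps\le1/4$. Almost every sample is linearly independent over the rationals, so Kronecker's theorem shows that the band $\frac12\pm\eps$ is shattered. The optimal size is then the same as for the class of all functions within $\eps$ of $\frac12$. At $\theta=0$, the price under KL is of order $\eps^2/(\sqrt\rho+\eps)$.
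\item[(4)] \emph{No restriction.} The band $(0,1)$ is shattered, and the closure allows $Q_{Y|X}=\mu$. Hence $V^*=1-\alpha$, the size of the trivial rule. This is the phenomenon found by \citet{qiu} and \citet{yang}.
\end{enumerate}

\subsection{Choice of the decomposition}
\citet{airen} ask how other decompositions of the shift should be treated. Theorem~\ref{thm:main} gives an asymptotically optimal treatment for each one that can be written as a shift model. It also shows that the order of the decomposition matters.

Let $\cY$ be finite and decompose by the label first. Allow an arbitrary label shift, and let the remaining shift change the odds of $A=1$ by a factor of at most $\Gamma\ge1$. That is, for some $v\in[0,1]^{\cY}$, every state $s=\sigma(x)$ satisfies
\[
\Gamma^{-1}v_y\,s(0,y)\le(1-v_y)\,s(1,y)\le\Gamma\,v_y\,s(0,y)\qquad\text{for all }y .
\]
Take an infinite sample from an interpolable law. By compactness, one $v$ fits all the sampled states, and hence the whole support of $S$. The constraints are linear in $s$, so $\EE[S\mid X]$ satisfies them too. Thus $\Mbar=\cM$ and $V^*=\Vor$. An unrestricted label shift costs nothing beyond identification, whereas an unrestricted covariate shift forces trivial sets.

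\section{Application: treatment effects and conditional independence}
Read $A$ as a treatment and $Y$ as the control outcome $Y(0)$. The $f$-sensitivity model of \citet{jrz} bounds both $D_f(q\|p)$ and $D_f(p\|q)$, which defines a convex and weakly closed $\cB$. Theorems~\ref{thm:main} and~\ref{thm:band} then give the optimal counterfactual prediction sets for a treated unit, for every class of propensity scores. Subtracting such a set from the observed $Y(1)$ gives a set for the individual effect.

The closure governs other inferential tasks too. In the next theorem, $O$ may be any $1$-Lipschitz function of $(X,A,Y)$ that reveals $(X,A)$.

\begin{theorem}\label{thm:app}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] Let $\vartheta(\Lambda)=\EE_\Lambda[\phi(X,A,Y)]$ with $\phi$ Lipschitz, and let $I^*(\Lambda)$ be the convex hull of $\vartheta(\cK(\Lambda))$. At each $\Lambda\in\cM$, every closed confidence interval for $\vartheta$ of level $1-\alpha$ on $\cM$ contains $I^*(\Lambda)$ with probability at least $1-2\alpha$. There are such intervals whose endpoints converge in probability to those of $I^*(\Lambda)$ for every $\Lambda\in\cM$.
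\item[(b)] Suppose $O=(X,A,Y)$. Every level-$\alpha$ test of $\cM$ has power at most $\alpha$ on $\Mbar$. There are level-$\alpha$ tests whose power tends to one at every law outside $\Mbar$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:app}. For the average treatment effect, take $Y=(Y(0),Y(1))\in[0,1]^2$, let $O$ reveal $Y(A)$, and assume unconfoundedness with $e\in\cE$. By~\eqref{eq:msm}, the best finite-sample intervals converge to the convex hull of the sharp marginal-sensitivity bounds over all shattered bands. This happens although no confounding is present. It is an exact version, for each class, of the difficulty identified by \citet{robinsritov}.

Next consider the null hypothesis that $A$ and $Y$ are independent given $X$, with $e\in\cE$. An alternative can be detected if and only if it violates~\eqref{eq:msm}. With $\cE=\{e\}$, every alternative can be detected. With $\cE$ unrestricted and $M$ nonatomic, none can, as in \citet{shahpeters}. Part (b) settles all classes in between, for binary $A$.

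\section{Discussion}
A covariate shift can be treated as known, with no loss of finite-sample coverage or limiting efficiency, exactly when its model cannot fit noise around the truth. Whatever noise the model can fit must be handled as hidden confounding, and this is the whole cost.

The results have three limitations. First, Theorem~\ref{thm:main}(b) is pointwise and gives no rate, and Algorithm~\ref{alg} is not meant to be computationally efficient. Second, sizes are measured by a finite measure on a compact outcome space. Third, assumptions that involve the pooled covariate law, such as a bounded density or the joint ball of \citet{cauchois}, fall outside our definition of a shift model. Describing the closure under such assumptions is a natural next step.

\appendix
\section{Auxiliary lemmas}
We use the joint convexity, weak lower semicontinuity and data processing inequality of $f$-divergences \citep{liese}. We also use the minimax theorem of \citet{sion}: for a continuous function that is affine in each of two variables ranging over convex sets, one of them compact, the supremum and infimum may be exchanged. Throughout, $M_n$ is the empirical law of an i.i.d.\ sample from $M$.

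\begin{lemma}[\citealp{hoeffding}]\label{lem:v}
For bounded measurable $h:\cX^k\to\mathbb R$, $\int h\,dM_n^k\to\int h\,dM^k$ almost surely.
\end{lemma}

This is the strong law for U-statistics, since tuples with a repeated index contribute $O(1/n)$.

\begin{lemma}[\citealp{mycielski}]\label{lem:myc}
Let $M$ be a nonatomic law on a standard Borel space, and let $M^k(R_k)=1$ for each $k\ge1$. There is an uncountable Borel set all of whose $k$-tuples of distinct points lie in $R_k$, for every $k$.
\end{lemma}

The original statement concerns Lebesgue measure and yields a perfect set. The version above follows by the isomorphism theorem for measures.

\begin{lemma}\label{lem:h}
Let $f$ be regular, $\alpha<1/2$, and $d(y,z)=D_f(\mathrm{Bern}(y)\,\|\,\mathrm{Bern}(z))$. There are $\theta_0,c_1,C_1>0$, depending only on $(f,\alpha,\rho_0)$, with the following property. For each $\rho\le\rho_0$ there are $z_0\in(\theta_0,\alpha]$ and a function $h$ on $[z_0-\theta_0,z_0+\theta_0]$ such that
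\[
h(z_0)=\alpha,\quad z\le h(z)\le\tfrac12,\quad d(h(z),z)=\rho,\quad h'\ge c_1,\quad |h''|\le C_1\sqrt\rho .
\]
\end{lemma}

\begin{proof}
On $(0,1)^2$, the function $d$ is smooth and nonnegative, vanishes on the diagonal, and has a positive second derivative in each variable. Taylor's formula in $y$ gives $d=(y-z)^2K$ with $K$ smooth and positive. Put $F=(y-z)\sqrt K$. Then $\partial_yF>0>\partial_zF$. On the diagonal this is direct, and off it, it follows by differentiating $F^2=d$.

Since $f(t)/t\to\infty$, we have $F(\alpha,z)\to\infty$ as $z\downarrow0$. So for $\eta\in[0,\sqrt{\rho_0}]$ there is a unique $z_0(\eta)\in(0,\alpha]$ with $F(\alpha,z_0(\eta))=\eta$, and it is smooth in $\eta$. By the implicit function theorem and compactness, the equation $F(h,z_0(\eta)+t)=\eta$ has a solution $h\le1/2$ that is smooth in $(\eta,t)$ on $[0,\sqrt{\rho_0}]\times[-\theta_0,\theta_0]$, with $\partial_th\ge c_1$. At $\eta=0$ the solution is $\alpha+t$, so $|\partial_t^2h|\le C_1\eta$. Take $\eta=\sqrt\rho$.
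\end{proof}

\section{Technical proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The first lemma is the resampling argument. The second is its converse and is the key step.

\begin{lemma}\label{lem:transfer}
Let $\Lambda\in\Mbar$, and let $F$ be a bounded measurable function of $k$ triples. If $\int F\,d(\Lambda')^k\ge0$ for all $\Lambda'\in\cM$ in some weakly open neighborhood of $\Lambda$, then $\int F\,d\Lambda^k\ge0$.
\end{lemma}

\begin{proof}
Draw $(X_i,S_i)_{i\ge1}$ from an interpolable law that generates $\Lambda$, and put $\Lambda_N=\frac1N\sum_{i\le N}\delta_{X_i}\otimes S_i$. Almost surely, $\Lambda_N\to\Lambda$ weakly, and each $\Lambda_N$ is a total variation limit of laws $M_N\otimes\sigma\in\cM$. Hence, almost surely, $\int F\,d\Lambda_N^k\ge0$ for all large $N$. By Fatou's lemma, $\liminf_N\EE\int F\,d\Lambda_N^k\ge0$.

Expand this integral as an average over $k$-tuples of indices. A tuple of distinct indices has expectation $\int F\,d\Lambda^k$, and the other tuples form a fraction at most $k^2/N$. The claim follows.
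\end{proof}

\begin{lemma}\label{lem:limit}
Let $\Sigma$ be any compact metric space. Let $T(x_{1:k})$ be the closure of the set of values of a class of maps $\cX\to\Sigma$ at $x_{1:k}$, and assume it is measurable in $x_{1:k}$. Fix a law $M$.
\begin{enumerate}
\item[(i)] Almost every i.i.d.\ sequence from $M$ has the following property. For every choice of $s^{(n)}\in T(X_{1:n})$, each subsequential weak limit of $\nu_n=\frac1n\sum_i\delta_{(X_i,s_i^{(n)})}$ is interpolable and has first marginal $M$.
\item[(ii)] The interpolable laws with first marginal $M$ form a compact set.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\cX^k$ and $s\in\Sigma^k$, let $G_k(x,s)=\mathrm{dist}(s,T(x))$. A law $\nu$ is interpolable exactly when $\int G_k\,d\nu^k=0$ for all $k$.

The function $G_k$ need not be continuous in $x$. However, $x\mapsto G_k(x,\cdot)$ is a bounded measurable map into the separable Banach space $C(\Sigma^k)$. So for each $m$ there is a jointly continuous $G_{k,m}$ such that
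\[
h_{k,m}(x):=\sup_s|G_k(x,s)-G_{k,m}(x,s)|\qquad\text{satisfies}\qquad\int h_{k,m}\,dM^k\le1/m .
\]
By Lemma~\ref{lem:v}, almost surely $M_n\to M$ weakly and $\int h_{k,m}\,dM_n^k\to\int h_{k,m}\,dM^k$ for all $k$ and $m$. This event involves only the covariates, so it serves every choice of $s^{(n)}$.

On this event, let $\nu_n\to\nu$ along a subsequence. Then $\nu$ has first marginal $M$. Any $k$ coordinates of $s^{(n)}$, with repetitions allowed, lie in the set $T$ of the corresponding covariates. Thus $\int G_k\,d\nu_n^k=0$, and
\[
\int G_k\,d\nu^k\le\int G_{k,m}\,d\nu^k+\frac1m
=\lim_n\int G_{k,m}\,d\nu_n^k+\frac1m
\le\lim_n\int h_{k,m}\,dM_n^k+\frac1m\le\frac2m .
\]
Letting $m\to\infty$ proves (i). The same display, with $M$ in place of $M_n$, shows that the set in (ii) is closed, and hence compact.
\end{proof}

The map $\nu\mapsto\int\delta_x\otimes s\,d\nu(x,s)$ is weakly continuous, and so is $\Lambda\mapsto\Lambda_O$. By (ii), $\cK(\Lambda)$ is therefore compact.

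\begin{lemma}\label{lem:conf}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Lambda\in\cM$. With probability at least $1-r_n$, we have $W(\hat\Lambda,\Lambda)\le r_n$ and some member of $\cN_n$ is within $r_n$ of $\Lambda$.
\item[(ii)] Let $\Lambda$ be any law. Almost surely, every sequence $\Lambda'_n\in\cN_n$, defined for infinitely many $n$, has a subsequence converging to a member of $\cK(\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\Lambda=M\otimes\sigma$. Since $M_n\otimes\sigma=\EE[\hat\Lambda\mid X_{1:n}]$, Jensen's inequality extends~\eqref{eq:rn} to $M_n\otimes\sigma$. By Markov's inequality, both laws are within $r_n$ of $\Lambda$ with probability at least $1-r_n$. In that case $M_n\otimes\sigma\in\cN_n$, because $O$ is $1$-Lipschitz.

(ii) Pass to a subsequence along which the corresponding $\nu_n$ converge. By Lemma~\ref{lem:limit}(i), the limit of $\Lambda'_n$ lies in $\Mbar$. Its observed law is $\Lambda_O$, since $\hat\Lambda_O\to\Lambda_O$ almost surely and $r_n\to0$.
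\end{proof}

\paragraph{Part (a).}
Apply Lemma~\ref{lem:transfer} with $k=n+1$ and $F=A_{n+1}\{\hat\pi(X_{n+1},Y_{n+1})-1+\alpha\}$. This gives validity on $\Mbar$. The data have the same law under all members of $\cK(\Lambda)$. Hence $\pi=\EE\hat\pi$ is feasible for $V^*(\Lambda)$, and $|\pi|=\EE|\hat\pi|$.

\paragraph{Part (b): validity.}
The failure of an index to be certified is an $F_\sigma$ condition on the data and the compact set $T(X_{1:n})$, so the procedure is measurable. We may assume $r_n\le\alpha$. The function $A\{\pi_j(X,Y)-1+\alpha\}$ is $L_j$-Lipschitz. On the event of Lemma~\ref{lem:conf}(i), every certified $j$ therefore has $\gap(\Lambda,\pi_j)\ge r_n$. So on this event the output has target coverage at least $1-\alpha+r_n$, whether it is $\pi_J$ or $1$. The overall coverage is at least
\[
(1-r_n)(1-\alpha+r_n)=1-\alpha+r_n(\alpha-r_n)\ge1-\alpha .
\]

\paragraph{Part (b): size.}
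Fix $\eps\in(0,1)$ and a feasible $\pi$ with $|\pi|<V^*+\eps$. The function $\pi'=(1-\eps)\pi+\eps$ has $|\pi'|<V^*+2\eps$, and its gap on $\cK(\Lambda)$ is at least $\delta:=\eps\alpha\,\PP(A=1)$. The same bound holds on the compact convex set $\mathcal H$ of all mixtures of members of $\cK(\Lambda)$.

Let $\Pi$ be the convex set of continuous $[0,1]$-valued functions of size less than $V^*+2\eps$. For each $\Lambda'\in\mathcal H$, approximating $\pi'$ in $L_1(\Lambda'_{X,Y}+Q_X\otimes\mu)$ yields a member of $\Pi$ with gap at least $\delta/2$ at $\Lambda'$. By the minimax theorem, a single member of $\Pi$ has gap at least $\delta/4$ on all of $\mathcal H$. By uniform density, some $\pi_j$ has $|\pi_j|<V^*+2\eps$ and a positive gap on $\cK(\Lambda)$.

Almost surely, this $j$ is certified for all large $n$. Otherwise Lemma~\ref{lem:conf}(ii), applied to the violating laws, would produce $\Lambda'\in\cK(\Lambda)$ with $\gap(\Lambda',\pi_j)\le0$.

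When $j$ is certified and $W(\hat\Lambda,\Lambda)\le r_n$, the definition of $J$ gives
\[
\PP(A=1)\,|\pi_J|\le\PP(A=1)\,|\pi_j|+2L_jr_n .
\]
Sizes are at most one, so $\limsup_n\EE|\hat\pi_n|\le V^*+2\eps$. Together with part (a), this proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:band}}\label{app:band}
Suppose first that $H$ is as in the theorem, and put $S=[H,p_{X,H},q_{X,H}]$. An i.i.d.\ sample has $H_{1:k}\in\cE(X_{1:k})$ almost surely. In particular, equal covariates carry equal values of $H$, and hence equal outcome laws. So $S_{1:k}\in T(X_{1:k})$, and the law of $(X,S)$ is interpolable.

Conversely, let $(X,S)$ have an interpolable law. Then $S=[H_0,p,q]$ with $H_0=S(A=1)$ and $(p,q)\in\cB$, where we take $p=q$ if $H_0\in\{0,1\}$. Let $\ell(x)$ and $u(x)$ be the endpoints of the support of $H_0$ given $X=x$. For almost every $x_{1:k}$, the closed set $\cE(x_{1:k})$ has full measure under the product of these conditional laws. It therefore contains the product of their supports, so $(\ell,u)$ is shattered.

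Draw $H\in\{\ell(X),u(X)\}$ with $\EE[H\mid X,S]=H_0$, and then draw $(A,Y)$ from $[H,p,q]$. Since $[t,p,q]$ is affine in $t$, the law of $(X,A,Y)$ is unchanged. Given $(X,H)$, the law of $(A,Y)$ is $[H,\bar p,\bar q]$, where $(\bar p,\bar q)=\EE[(p,q)\mid X,H]$. This pair lies in $\cB$, because $\cB$ is closed and convex.

Under a pure covariate shift, $A$ and $Y$ are independent given $(X,H)$. Hence $\PP(A=1\mid X,Y)=\EE[H\mid X,Y]$, which gives~\eqref{eq:msm}. Conversely, assume~\eqref{eq:msm}. Given $(X,Y)$, draw $H\in\{\ell(X),u(X)\}$ with mean $\PP(A=1\mid X,Y)$, and then draw $A\sim\mathrm{Bern}(H)$. This reproduces the law of $(X,A,Y)$ and has the required form.\qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}
Fix a shattered band with $\ell\le e\le u$, and a point $x$ with $0<e(x)<1$. The variable $H$ has conditional mean $e(x)$. By Bayes' rule, its law on $\{\ell(x),u(x)\}$ is $(\lambda_-,\lambda_+)$ in the source and $(\lambda_--\tau,\lambda_++\tau)$ in the target, where
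\[
\lambda_-=\frac b{a+b},\qquad\lambda_+=\frac a{a+b},\qquad\tau=\frac{ab}{a+b}\le1 .
\]
We take limits in all formulas if $b=\infty$, and put $\lambda_\pm=1/2$ and $\tau=0$ if $a=b=0$.

Write $P_x=P_{Y|X=x}$. By Theorem~\ref{thm:band}, the target laws in $\cK(\Lambda)$ are exactly those whose conditional laws satisfy, for some such band,
\begin{equation}\label{eq:two}
P_x=\lambda_-p_-+\lambda_+p_+,\qquad
Q'_x=\lambda_-q_-+\lambda_+q_++\tau(q_+-q_-),\qquad
D_f(q_\pm\|p_\pm)\le\rho .
\end{equation}
The oracle faces only the laws with $D_f(Q'_x\|P_x)\le\rho$. Put $\eta=\sqrt\rho$ and $\omega=ab/(\eta+a+b)$. Expectations below are under $Q_X$.

\paragraph{Step 1: upper bounds.}
Suppose every target law in $\cK(\Lambda)$ is within total variation $\Delta$ of one faced by the oracle. If $\pi$ is feasible for $\Vor$, then $(1-t)\pi+t$ with $t=\Delta/(\alpha+\Delta)$ is feasible for $V^*$. Hence $V^*-\Vor\le\Delta/\alpha$.

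By joint convexity, $\lambda_-q_-+\lambda_+q_+$ lies in the ball around $P_x$, and it is within $\tau$ of $Q'_x$. This gives $\price\le\Omega_0/\alpha$ for every $f$.

Now let $f$ be of Cressie--Read type. After rescaling, we may assume $f''(t)=t^{\kappa-2}$ and $f(1)=f'(1)=0$. If $a+b\ge\eta$, then $\tau\le2\omega$. If $a+b<\eta$, then
\[
D_0:=\lambda_-f(1-a)+\lambda_+f(1+b)\le C(\lambda_-a^2+\lambda_+b^2)=Cab .
\]
For $\kappa>1$ we have $1+\kappa(\kappa-1)D_f(q\|p)=\int(dq/dp)^\kappa\,dp$. Apply this identity, or the chain rule when $\kappa=1$, to the joint laws of $(H,Y)$. Data processing then gives
\[
D_f(Q'_x\|P_x)\le\rho+\delta,\qquad\delta:=\{1+\kappa(\kappa-1)\rho\}D_0\le Cab .
\]
By convexity, $(1-t)Q'_x+tP_x$ with $t=\delta/(\rho+\delta)$ lies in the ball. The KL divergence is at most the R\'enyi divergence of order $\kappa$, which is at most $\kappa D_f$. So by Pinsker's inequality, the distance from this mixture to $Q'_x$ is at most
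\[
t\sqrt{\kappa(\rho+\delta)/2}\le Cab/\eta\le2C\omega .
\]
We may thus take $\Delta=C\Omega_\rho$, which is the upper bound in (a).

\paragraph{Step 2: a lower bound for every regular $f$.}
In this step, all outcome laws are uniform on each half of $[0,1]$, and we identify them with the mass of the right half. Take $z_0$ and $h$ from Lemma~\ref{lem:h}, and let $P_x=z_0$. By data processing, every law in the ball gives the left half probability at least $1-\alpha$. So $\Vor\le1/2$.

Where $\tau=0$, set $\theta=0$. Elsewhere set
\[
\theta=\theta_1\frac{a+b}{\eta+a+b},\qquad\theta_1=\min\{\theta_0,\,c_1/C_1\}.
\]
In~\eqref{eq:two}, choose $p_+=z_0+\theta\lambda_-$, $p_-=z_0-\theta\lambda_+$ and $q_\pm=h(p_\pm)$. Where $\tau>0$, Taylor's formula and $\lambda_-\lambda_+=\tau/(a+b)$ give
\[
Q'_x\ \ge\ \alpha-\tfrac12C_1\eta\,\theta^2\lambda_-\lambda_++c_1\tau\theta
\ \ge\ \alpha+\tfrac12c_1\tau\theta
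\ =\ \alpha+\tfrac12c_1\theta_1\omega .
\]
Where $\tau=0$, we have $Q'_x=\alpha$ and $\omega=0$.

Since $Q'_x\le1/2$, the target density exceeds one only on the left half. Every $\pi$ therefore satisfies $\int\pi\,dQ'-|\pi|\le\frac12-\EE Q'_X$. If $\pi$ is feasible for $V^*$, then $|\pi|\ge\frac12+\EE Q'_X-\alpha$. Taking the supremum over bands gives $\price\ge\frac12c_1\theta_1\Omega_\rho$. This completes (a), and also (b) when $\rho=0$.

\paragraph{Step 3: the remaining divergences.}
Let $\rho>0$, and let $f$ be regular but not of Cressie--Read type. The functions $1$, $t$, $f(t)$ and $tf'(t)$ are linearly independent. Otherwise $tf'=\kappa f+c't+c''$, and differentiating twice gives $f''\propto t^{\kappa-2}$, with $\kappa\ge1$ because $f(t)/t\to\infty$.

Choose four points at which these functions are independent, and a finitely supported mean-one law on $(0,\infty)$ that charges them. Mean-one laws on $\{1/2,t\}$ have arbitrarily large $f$-integral. Mixing the first law with one of these and with $\delta_1$, we obtain points $t_1<\dots<t_K$ and masses $p_j>0$ such that
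\[
\textstyle\sum_jp_j=\sum_jp_jt_j=1,\qquad\sum_jp_jf(t_j)=\rho .
\]
By independence, there is a vector $v$ with
\[
\textstyle\sum_jv_j=\sum_jv_jt_j=\sum_jv_jf(t_j)=0,\qquad\sum_jv_jt_jf'(t_j)=1 .
\]
Multiplying coordinatewise, put $q=tp$. Let $\xi=\delta_K-\delta_1$ and $R=f'(t_K)-f'(t_1)$. Below, $\theta>0$ is a small constant depending only on $(f,\rho)$.

We exhibit two laws allowed by~\eqref{eq:two} when $P_x=p$.
\begin{itemize}
\item Take $p_+=p+\theta\lambda_-v$, $p_-=p-\theta\lambda_+v$ and $q_\pm=tp_\pm$. Both pairs have divergence exactly $\rho$, and $Q'_x=q+\tau\theta\,tv$.
\item The derivative of $D_f(\cdot\|p)$ at $q$ in the direction $-tv+\xi/(2R)$ is $-1/2$. Hence $q+\tau\theta\{-tv+\xi/(2R)\}$ lies in the ball around $p$.
\end{itemize}
The average of these two laws is
\begin{equation}\label{eq:avg}
q+\frac{\tau\theta}{4R}\,\xi .
\end{equation}

Realize the $K$ outcomes as disjoint subintervals of $[0,1]$, with uniform laws inside each. Choose their lengths so that $q$ has density $4$ on the first, $1$ on the last, and $2$ on the others. Put $\pi^0_j=\{f'(t_K)-f'(t_j)\}/R\in[0,1]$. For every law in the ball around $p$, with cell masses $q'_j$, convexity gives $\sum_jf'(t_j)(q'_j-q_j)\le0$. So the coverage of $\pi^0$ over the ball is smallest at $q$.

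A shattered band has $\ell=u$ at every atom of $M$, so $\tau$ vanishes on atoms. We can therefore choose a set $B$ with $Q_X(B)\le\alpha$ and $\EE[\tau\mathbf 1_B]\ge\alpha\,\EE\tau$. On $B$, let $P_x=p$ and use $\pi^0$. Off $B$, let $P_x$ be uniform on $[0,\frac12]$, and let $\pi^0$ equal a constant $c_0$ there and zero elsewhere. Its coverage off $B$ is $c_0$ for every law in the ball, since such laws are absolutely continuous with respect to $P_x$. As $Q_X(B)\le\alpha<1/2$, some $c_0\in[0,1]$ makes the worst-case overall coverage exactly $1-\alpha$. Thus $\Vor\le|\pi^0|$.

For any $\pi$ and any target law $Q'$ with conditional density $g_x$,
\begin{equation}\label{eq:lag}
2|\pi|\ \ge\ \int\pi\,dQ'-\EE\int(g_X-2)_+\,d\mu .
\end{equation}
Equality holds for $\pi^0$ and the law that equals $q$ on $B$ and $P_x$ off $B$, under which $\pi^0$ has coverage $1-\alpha$. Replacing $q$ by~\eqref{eq:avg} lowers $\int(g_x-2)_+\,d\mu$ by $\tau\theta/(4R)$ on $B$, for small $\theta$. The new law is the average of two target laws in $\cK(\Lambda)$, so any $\pi$ feasible for $V^*$ has coverage at least $1-\alpha$ under it. By~\eqref{eq:lag},
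\[
|\pi|\ \ge\ |\pi^0|+\frac{\alpha\theta}{8R}\,\EE\tau .
\]
Taking the supremum over bands proves (b).\qed

\subsection{Proof of Corollary~\ref{cor:iff}}\label{app:iff}
By Theorems~\ref{thm:main} and~\ref{thm:price}, (i) fails if and only if the following holds. For some $M$ and some $e\in\cE$ with $e<1$ almost surely, a shattered band satisfies $\ell\le e\le u$ almost surely and $\ell<e<u$ with positive probability.

Suppose such a band exists. For some $\gamma>0$, the set $\{\ell<e-\gamma,\ u>e+\gamma\}$ has positive measure, and it contains no atom. Apply Lemma~\ref{lem:myc} to $M$ conditioned on this set, with $R_k$ the set of tuples on which the shattering inclusion holds. The resulting set violates (ii).

Conversely, suppose $e$, $\gamma$ and $B$ violate (ii). Then $\gamma\le e\le1-\gamma$ on $B$. Let $M$ be a nonatomic law on $B$, and draw $X_1,X_2,\dots$ from it. For each $n$, choose $e_n\in\cE$ such that
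\[
(-1)^i\{e_n(X_i)-e(X_i)\}\ge\gamma\qquad\text{for all }i\le n .
\]
Apply Lemma~\ref{lem:limit}(i) to the class $\cE-e$, with $\Sigma=[-1,1]$. The empirical laws of $(X_i,e_n(X_i)-e(X_i))$ have an interpolable subsequential limit $\nu$. Almost surely, the even-indexed and the odd-indexed covariates each have empirical law tending to $M$. Hence, for every continuous $\phi\ge0$,
\[
\int\phi(x)\,t_+\,d\nu(x,t)\ge\frac\gamma2\int\phi\,dM,
\qquad
\int\phi(x)\,t_-\,d\nu(x,t)\ge\frac\gamma2\int\phi\,dM .
\]
So for almost every $x$, the conditional support of $t$ has endpoints $\ell'(x)<0<u'(x)$. As in Appendix~\ref{app:band}, $\cE-e$ shatters $(\ell',u')$. Therefore $\cE$ shatters $(e+\ell',e+u')$, and (i) fails.\qed

\subsection{Proof of Theorem~\ref{thm:app}}\label{app:app}
Lemmas~\ref{lem:transfer}--\ref{lem:conf} use only that $O$ is $1$-Lipschitz and reveals $X$.

(a) Let $\hat I$ be a closed interval of level $1-\alpha$ on $\cM$, and let $\Lambda'\in\cK(\Lambda)$. Consider the event that $\hat I$ meets $[\vartheta(\Lambda')-\eps,\vartheta(\Lambda')+\eps]$. It has probability at least $1-\alpha$ under all members of $\cM$ near $\Lambda'$. By Lemma~\ref{lem:transfer}, the same holds under $\Lambda'$, and hence under $\Lambda$. Letting $\eps\downarrow0$ gives $\PP\{\vartheta(\Lambda')\in\hat I\}\ge1-\alpha$. Since $\cK(\Lambda)$ is compact, this applies to both endpoints of $I^*$, and a union bound gives the first claim.

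For the second, let $L$ be a Lipschitz bound for $\phi$. Let $\hat I_n$ be the convex hull of $\vartheta(\cN_n)$, widened by $Lr_n$ on each side, or the whole line if $r_n>\alpha$. By Lemma~\ref{lem:conf}(i), it has level at least $1-\min\{r_n,\alpha\}$. By the first claim, it contains $I^*$ with probability at least $1-2r_n$. By Lemma~\ref{lem:conf}(ii), almost surely it eventually lies inside any given neighborhood of $I^*$.

(b) The bound on the power is Lemma~\ref{lem:transfer}, with $F$ equal to $\alpha$ minus the test. Now reject when $r_n\le\alpha$ and $\cN_n$ is empty. By Lemma~\ref{lem:conf}(i), this test has level $\alpha$. If $\Lambda\notin\Mbar$, then $\cK(\Lambda)$ is empty. By Lemma~\ref{lem:conf}(ii), almost surely $\cN_n$ is then empty for all large $n$.\qed

\end{document}
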